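\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\np}{\textbf{NP}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\dense}{\textsc{DenseSuperset}}
\newcommand{\sparse}{\textsc{SparseNbhd}}

\begin{document}

\title{Simpler Proofs for Nested Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Nested communities can be built by repeatedly adding the densest set of vertices, or by repeatedly removing the sparsest. Tatti and Gionis showed that both steps are \np-hard. Their reductions compare the densities of cliques and non-cliques of different sizes, and tune a parameter to satisfy all the comparisons.

We prove both results by looking at signs. We choose the weights so that cliques and non-cliques lie on opposite sides of zero, and no density of a non-clique has to be estimated. We also give short proofs of the two results that accompany the hardness theorem. The first, a density condition for optimal sequences, needs a correction. For the second, a guarantee for the peeling order, we improve a factor $(1+\alpha)^2$ to $1+\alpha$.
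\end{abstract}

\section{Introduction}

A vertex in a network often belongs to a small, tight group that sits inside larger and looser ones. Tatti and Gionis~\cite{TG} model this by a chain of vertex sets that grows from a source set while its density falls. Two greedy methods suggest themselves: grow the chain by the densest available set, or shrink it by the sparsest.

The optimization step of either method is \np-hard~\cite[Propositions~2 and~3]{TG}. No statement in~\cite{TG} is labeled a theorem. We take this pair of results, whose proofs are the longest in that paper and have a subsection of their own, as its main theorem. Our goal is to prove it at full strength by a simpler argument.

The original proofs are long because a density is a ratio whose denominator depends on the size of the set. They use a four-case lemma on ratios to compare a clique first with smaller sets and then with larger non-cliques. A parameter is then placed in the narrow interval that both comparisons allow, and the whole process is repeated for the second problem.

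We avoid this work by noting that the \emph{sign} of a density does not depend on its denominator. Negative weights cost nothing here, since a constant added to all weights is also added to all densities. We take a known signed encoding of cliques~\cite{Yang} and attach one vertex. For the dense problem, the new edges have weight zero. For the sparse problem, they make the weighted degree of every old vertex zero, which reverses the sign of the encoding. The ratio lemma, the tuned parameters, and the second auxiliary vertex of~\cite{TG} with its heavy edge all disappear. The only outside result we use is the \np-completeness of \textsc{Clique}.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:hard} contains the entire proof of the main theorem. Section~\ref{sec:nested}, which is independent of it, treats the remaining propositions of~\cite{TG}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} closes the paper.

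\section{Preliminaries}
\label{sec:prel}

A weighted graph is a finite set $V$ with a real weight $w(e)$ on every unordered pair $e$ of distinct vertices. As in~\cite{TG}, a missing edge is a pair of weight $0$. In computational problems the weights are rational.

For a set $F$ of pairs, let $w(F)=\sum_{e\in F}w(e)$. If $F$ is non-empty, its \emph{density} is $d(F)=w(F)/\abs{F}$. For $T,U\subseteq V$, let $E(T)$ be the set of all pairs inside $T$, and let
\[
c(T,U)=\set{\set{x,y} \mid x\in T,\ y\in U,\ x\neq y}.
\]
The weight and density of $c(T,U)$ are denoted by $w(T,U)$ and $d(T,U)$. We omit braces around single vertices, so $w(v,V)$ is the weighted degree of $v$.

\textsc{Clique} asks, given a simple graph $H$ on $n$ vertices and an integer $1\le k\le n$, whether $H$ has a clique with at least $k$ vertices. It is \np-complete~\cite{Karp}.

\section{Dense and Sparse Subgraphs}
\label{sec:hard}

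\subsection{The Two Problems}

In both problems, $T$ ranges over the vertex sets for which the density is defined.

\begin{problem}[\dense]
The input is a weighted graph on $V$ and a set $S\subseteq V$. Maximize $d(T,S\cup T)$.
\end{problem}

\begin{problem}[\sparse]
The input is a weighted graph on $V$. Minimize $d(T,V)$.
\end{problem}

The decision versions ask whether some $T$ has density at least, respectively at most, a given rational threshold. The main theorem consists of the following two statements.

\begin{proposition}
\label{prop:dense}
\dense{} is \np-hard, and its decision version is \np-complete.
\end{proposition}

\begin{proposition}
\label{prop:sparse}
\sparse{} is \np-hard, and its decision version is \np-complete.
\end{proposition}

\subsection{Hardness by Signs}

Both decision problems are in \np, with $T$ as the certificate. For hardness, let $(H,k)$ be an instance of \textsc{Clique} with vertex set $A$, and let $n=\abs{A}$. By adding an isolated vertex if necessary, we may assume that $A$ is not a clique.

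Give the edges of $H$ weight $1$ and its non-edges weight $-n^2$. For $T\subseteq A$ write $f(T)=w(E(T))$ and $t=\abs{T}$. Since $H$ has fewer than $n^2/2$ edges,
\begin{equation}
\label{eq:sign}
f(T)=\binom{t}{2}<\frac{n^2}{2}\ \text{ if $T$ is a clique},
\qquad
f(T)<-\frac{n^2}{2}\ \text{ otherwise}.
\end{equation}
Let $V=A\cup\set{s}$, where $s$ is a new vertex. The two reductions differ in the weights at $s$, and both take polynomial time.

\begin{proof}[Proposition~\ref{prop:dense}]
Let $S=\set{s}$ and give every pair at $s$ weight $0$. Whether $s\in T$ does not affect $c(T,S\cup T)$, so let $\emptyset\ne T\subseteq A$. Then
\[
d(T,S\cup T)=f(T)\Big/\binom{t+1}{2}.
\]
By~\eqref{eq:sign}, this is negative if $T$ is not a clique. For a clique it equals $(t-1)/(t+1)$, which is non-negative and strictly increasing in $t$. Hence some set has density at least $(k-1)/(k+1)$ exactly when $H$ has a clique of size at least $k$.\qed
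\end{proof}

\begin{proof}[Proposition~\ref{prop:sparse}]
For each $v\in A$, give $\set{s,v}$ weight $-w(v,A)$, so that $v$ has weighted degree $0$. Summing the degrees over $T\subseteq A$ counts every pair of $c(T,V)$ once and the pairs inside $T$ once more. The sum is $0$, so
\begin{equation}
\label{eq:flip}
w(T,V)=-f(T)\qquad\text{for all }T\subseteq A.
\end{equation}
Every pair meets $A$, so the whole graph has weight $-f(A)$. As $A$ is not a clique, \eqref{eq:sign} gives
\[
w(T,V)=-f(A)-f(V\setminus T)>0\qquad\text{whenever }s\in T.
\]
Together with~\eqref{eq:sign} and~\eqref{eq:flip}, this shows that $d(T,V)$ is positive unless $T$ is a clique of $H$. For a non-empty clique,
\[
d(T,V)=\frac{-\binom{t}{2}}{tn-\binom{t}{2}}=-\frac{t-1}{2n-t+1},
\]
which is non-positive and strictly decreasing in $t$. Hence some set has density at most $-(k-1)/(2n-k+1)$ exactly when $H$ has a clique of size at least $k$.\qed
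\end{proof}

Nothing is lost by using negative weights. Adding $n^2+1$ to the weight of every pair and to the threshold preserves the answer. Both propositions therefore hold for complete graphs with integer weights between $1$ and $\abs{V}^3$. In particular, both problems are strongly \np-hard, however missing edges are counted.

\section{Nested Communities and Vertex Orders}
\label{sec:nested}

We turn to the other results of~\cite{TG}: the density condition that motivates the two problems, and the guarantees for the heuristic that replaces them.

\subsection{Density in Optimal Sequences}

Fix a source set $S$ with $E(S)\neq E(V)$. A \emph{chain} $\mathcal{V}$ is a sequence $S=V_0\subseteq\dots\subseteq V_m=V$, and its \emph{layers} are the sets $C_j=E(V_j)\setminus E(V_{j-1})$. For a vector $a\in\mathbb{R}^m$ of \emph{levels}, put
\[
Q(\mathcal{V},a)=\sum_{j=1}^m\sum_{e\in C_j}(w(e)-a_j)^2 .
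\]
This function is convex in $a$. If the layers are non-empty, it is minimized at $a_j=d(C_j)$, and the minimum is the \emph{score} $q(\mathcal{V})$. Call the chain \emph{monotone} if its layers are non-empty and $d(C_1)>\dots>d(C_m)$.

Proposition~1 of~\cite{TG} concerns a chain of least score among those with $k$ layers and decreasing density. It asserts that
\begin{equation}
\label{eq:claim}
d(X,X\cup V_i)\le d(Y,V_i)
\end{equation}
for $1\le i<k$ and non-empty sets $X\subseteq V_{i+1}\setminus V_i$ and $Y\subseteq V_i\setminus V_{i-1}$. The proof moves $X$ or $Y$ across the boundary of $V_i$, but does not check that the density constraint survives. That constraint can be read as applying to communities or to layers. With exactly $k$ layers, the assertion fails under both readings.

\begin{example}
Suppose that $d(E(V_j))$ must decrease for $j\ge1$. Let $V=\set{s,u,y,x}$, $S=\set{s}$ and $k=3$. Give $\set{s,u}$ weight $4$, the three pairs at $x$ weight $1$, and the other pairs weight $0$. Adding $u$, $y$, $x$ one at a time gives community densities $4>4/3>7/6$ and score $0$, so this chain is optimal. For $i=2$, $X=\set{x}$ and $Y=\set{y}$, inequality~\eqref{eq:claim} reads $1\le0$.
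\end{example}

\begin{example}
Suppose that the chain must be monotone. Let $V=\set{s,y,x,z,z'}$, $S=\set{s}$ and $k=3$. Give $\set{s,x}$ and $\set{s,y}$ weight $1$, the pair $\set{x,y}$ weight $2$, and the other pairs weight $0$. The first two layers must have positive weight, so by symmetry the first step adds $y$ and the second adds $x$. The third step adds at least one vertex, say $z'$. If $z$ is added in the first or third step, the first two layer densities are $(1/3,1)$ or $(1,3/2)$, which is not allowed. So, up to symmetry, there is just one feasible chain, with layer densities $1>3/5>0$. For $i=1$, $X=\set{x}$ and $Y=\set{y}$, inequality~\eqref{eq:claim} reads $3/2\le1$.
\end{example}

The assertion becomes true if we constrain the layers and allow \emph{at most} $k$ of them.

\begin{proposition}
\label{prop:chain}
Let $\mathcal{V}=(V_0,\dots,V_m)$ have least score among the monotone chains with at most $k$ layers. Let $1\le i<m$ and $\mu=(d(C_i)+d(C_{i+1}))/2$. Then
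\[
d(X,X\cup V_i)\le\mu\le d(Y,V_i)
\]
for all non-empty $X\subseteq V_{i+1}\setminus V_i$ and $Y\subseteq V_i\setminus V_{i-1}$.
\end{proposition}

The following lemma supplies the missing feasibility step.

\begin{lemma}
\label{lem:pool}
Let $\mathcal{U}$ be any chain with levels $a_1\ge\dots\ge a_m$. Merging adjacent layers of $\mathcal{U}$ yields some monotone chain of score at most $Q(\mathcal{U},a)$.
\end{lemma}

\begin{proof}
Absorb each empty layer into a neighbor, keeping the neighbor's level. Now move $a$ along the segment toward the vector of layer densities. By convexity, $Q$ does not increase. As soon as two adjacent levels are equal, merge their layers, which leaves $Q$ unchanged, and start again. After fewer than $m$ merges, the levels reach the layer densities while still strictly decreasing.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:chain}]
Fix the levels $a_j=d(C_j)$. By Lemma~\ref{lem:pool} and optimality, $Q(\mathcal{U},a)\ge Q(\mathcal{V},a)$ for every chain $\mathcal{U}$ with $m$ layers. Replacing $V_i$ by $V_i\cup X$ moves the pairs $F=c(X,X\cup V_i)$ from layer $i+1$ to layer $i$. Therefore
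\[
0\le\sum_{e\in F}\left[(w(e)-a_i)^2-(w(e)-a_{i+1})^2\right]
=2\abs{F}(a_i-a_{i+1})(\mu-d(F)),
\]
so $d(F)\le\mu$. Replacing $V_i$ by $V_i\setminus Y$ moves $c(Y,V_i)$ the opposite way. The same identity with the sign reversed gives $d(Y,V_i)\ge\mu$.\qed
\end{proof}

Merging layers preserves the property that every $V_j$ is a prefix of a given vertex order. The proof thus also applies to chains of prefixes, provided that $V_i\cup X$ and $V_i\setminus Y$ are prefixes. This gives the corresponding form of~\cite[Proposition~4]{TG}.

\subsection{Quality of the Peeling Order}

Let $v_1,v_2,\dots$ be an order on $V$ that starts with $S$, and write $P_j=\set{v_1,\dots,v_j}$. It is a \emph{peeling order} if, for each $j>\abs{S}$, the vertex $v_j$ minimizes $w(v,P_j)$ over $v\in P_j\setminus S$. The algorithm \textsc{SortVertices} of~\cite{TG} produces such an order.

\begin{proposition}
\label{prop:peel}
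Consider a peeling order of a graph with non-negative weights. Let $\max(1,\abs{S})<b\le\ell\le\abs{V}$, $W=P_{b-1}$ and $U=P_\ell\setminus W$. Let $X\subseteq U$ be non-empty.
\begin{enumerate}
\item[(i)] We have $d(X,P_\ell)\ge d(v_\ell,P_\ell)/2$.
\item[(ii)] If $\alpha\ge0$ and $w(v_b,U)\le\alpha\,w(v_b,W)$, then $d(X,X\cup W)\le(1+\alpha)\,d(v_b,W)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), we have
\[
2w(X,P_\ell)\ge\sum_{x\in X}w(x,P_\ell)\ge\abs{X}w(v_\ell,P_\ell),
\]
and $c(X,P_\ell)$ has at most $\abs{X}(\ell-1)$ pairs.

For (ii), every $v_j\in X$ satisfies
\[
w(v_j,P_j)\le w(v_b,P_j)\le w(v_b,P_\ell)\le(1+\alpha)\,w(v_b,W).
\]
Each pair of $c(X,X\cup W)$ has its later endpoint in $X$. Summing over $X$ therefore gives $w(X,X\cup W)\le\abs{X}(1+\alpha)\,w(v_b,W)$, and there are at least $\abs{X}\abs{W}$ such pairs.\qed
\end{proof}

Part~(i) and its proof are those of~\cite[Proposition~5]{TG}, whose printed statement has the factor $2$ on the wrong side. Part~(ii) strengthens~\cite[Proposition~6]{TG}, which has the factor $(1+\alpha)^2$ and imposes the hypothesis on every vertex of $U$. The original proofs also use, tacitly, that the weights are non-negative and that $U$ avoids $S$.

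\section{Related Work}
\label{sec:related}

\textbf{Nested communities.}
The problems and the hardness theorem are due to Tatti and Gionis~\cite{TG}, and we know of no other proof of that theorem. Reducing from \textsc{Clique}, attaching a vertex, and using that vertex to equalize degrees are all their ideas. Indeed, an affine change of weights turns their instance of \dense{} into ours, except that the non-edges get weight $1-2n^2$. Our contribution is to put the dividing line between cliques and non-cliques at zero, and to make the common degree zero as well. The ratio estimates then reduce to~\eqref{eq:sign} and~\eqref{eq:flip}, which also exclude the auxiliary vertex without a further gadget.

\textbf{Dense subgraphs with negative weights.}
Yang et al.~\cite[Theorem~1]{Yang} give edges weight $1$ and non-edges a large negative weight to show that maximizing average degree in a signed graph is \np-hard. The encoding~\eqref{eq:sign} is the same device. Tsourakakis et al.~\cite{Tsou} also prove hardness of that problem and use negative weights to exclude unwanted edges. For average degree the negative weights are essential, since the non-negative case is solvable in polynomial time. For the density considered here they can be shifted away.

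\textbf{Segmentation and peeling.}
Lemma~\ref{lem:pool} is a form of the pooling principle of isotonic regression~\cite{PAV}, which Haiminen and Gionis~\cite{HG} apply to monotone segmentation. The two exchanges and the midpoint in Proposition~\ref{prop:chain} come from~\cite{TG}, and reassigning points while the centers stay fixed is familiar from $k$-means~\cite{Lloyd}. Charging an edge to the endpoint that is peeled first, as in Proposition~\ref{prop:peel}(ii), appears in Charikar's analysis of greedy peeling~\cite{Charikar} and in work on density-friendly decompositions~\cite{Tatti}.

\section{Concluding Remarks}
\label{sec:concl}

The hardness of both greedy steps follows from one signed encoding of cliques and one sum of degrees. The density condition for optimal sequences fails when exactly $k$ layers are required, but holds for monotone chains with at most $k$ layers. A direct count sharpens the guarantee for the peeling order.

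Our reductions, like the original ones, concern the greedy steps and use weights that depend on the size of the graph. They do not determine the complexity of these steps on unweighted graphs, or that of finding an optimal chain.

\begin{thebibliography}{9}

\bibitem{PAV}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman.
\newblock An empirical distribution function for sampling with incomplete information.
\newblock {\em Annals of Mathematical Statistics}, 26(4), 1955.

\bibitem{Charikar}
M.~Charikar.
\newblock Greedy approximation algorithms for finding dense components in a graph.
\newblock In {\em APPROX}, 2000.

\bibitem{HG}
N.~Haiminen and A.~Gionis.
\newblock Unimodal segmentation of sequences.
\newblock In {\em ICDM}, 2004.

\bibitem{Karp}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}. Plenum, 1972.

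\bibitem{Lloyd}
S.~P. Lloyd.
\newblock Least squares quantization in PCM.
\newblock {\em IEEE Transactions on Information Theory}, 28(2), 1982.

\bibitem{Tatti}
N.~Tatti.
\newblock Density-friendly graph decomposition.
\newblock arXiv:1904.03467, 2019. Extends a paper with A.~Gionis in {\em WWW}, 2015.

\bibitem{TG}
N.~Tatti and A.~Gionis.
\newblock Discovering nested communities.
\newblock In {\em ECML PKDD}, 2013. Numbering follows arXiv:1902.01483, 2019.

\bibitem{Tsou}
C.~E. Tsourakakis, T.~Chen, N.~Kakimura, and J.~Pachocki.
\newblock Novel dense subgraph discovery primitives: Risk aversion and exclusion queries.
\newblock arXiv:1904.08178, 2019.

\bibitem{Yang}
Y.~Yang, L.~Chu, Y.~Zhang, Z.~Wang, J.~Pei, and E.~Chen.
\newblock Mining density contrast subgraphs.
\newblock arXiv:1802.06775, 2018.

\end{thebibliography}

\end{document}
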